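# Plummer Noise: Provably Optimal Nash Equilibria of Coulomb GANs for Arbitrary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Coulomb GANs train a generator in the potential of a smooth kernel of width $\epsilon$. They were introduced with the claim that every local Nash equilibrium reproduces the target. For freely moving samples this claim fails at every $\epsilon>0$, and the later convergence results for the singular Coulomb kernel do not cover the smooth one. We prove that a small amount of noise on the real samples removes every spurious equilibrium of the original Plummer kernel. If an arbitrary distribution on $\mathbb R^m$ is perturbed by Plummer noise of scale $5(m+5)\epsilon$, then every local Nash equilibrium reproduces the perturbed distribution exactly. This noise level is independent of the data, and its linear dependence on $\epsilon$ is necessary. Gradient descent with a step size inversely proportional to the target density converges globally. For the low-dimensional Plummer kernels used in practice, we bound mode collapse without any noise, by a factor that does not grow with $m$.

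## 1 Introduction

In a Coulomb GAN (Unterthiner et al., 2018), real and generated samples carry opposite charges. The discriminator estimates their potential, and the generator follows its gradient. The potential is built from the Plummer kernel $(\epsilon^2+|a-b|^2)^{-d/2}$ on $\mathbb R^m$, with $0<d\le m-2$. The two theorems of that paper assert that gradient descent equalizes model and target, and that no other local Nash equilibrium exists.

Three problems remain. First (I), the argument needs $\epsilon$ to be small in terms of the current difference of densities, which changes during learning and may be singular at an equilibrium. The gap cannot be closed: Section A.1 constructs a spurious equilibrium for every choice of $m$, $d$ and $\epsilon$. Second (II), real data have no regular positive density. A useful correction must cover training sets, manifolds and distant modes, with parameters that do not depend on them. Third (III), implementations take $d$ much smaller than $m$, and a guarantee for them should not deteriorate with $m$.

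For the original Plummer kernel, $d=m-2$, we solve (I) and (II) by adding noise to the real samples. The main tool is a weighted convolution inequality whose admissible weights are closed under mixing. It therefore suffices to prove it for one noisy data point. The inequality yields global convergence (Theorem 1) and optimality of all local Nash equilibria (Theorem 2). Theorem 3 addresses (III) for every $d\le m-2$.

**Related Work.** The energy of a Coulomb GAN is a squared maximum mean discrepancy (MMD), and Plummer kernels were proposed for unsupervised learning by Hochreiter & Obermayer (2005). For the singular kernel, $\epsilon=0$, Boufadène & Vialard (2023) exclude spurious local minima. Chizat et al. (2026) prove global convergence on the torus for bounded densities. Chodron de Courcel & Rosenzweig (2026) obtain exponential rates from arbitrary initial measures toward bounded, uniformly positive targets. These convergence results use a maximum principle that is unavailable for $\epsilon>0$.

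For smooth kernels, Arbel et al. (2019) prove convergence under conditions along the trajectory. Becker et al. (2022) find stable, approximately collapsed states for Gaussian kernel discriminators. The closest result is that of Lin & Rigollet (2026), who prove global convergence for smooth kernels when the target is the *uniform* measure on a closed manifold. Like them, we use entropy as a second Lyapunov function. Our targets are non-uniform, live on $\mathbb R^m$, and approximate every distribution.

Several of our tools have earlier sources. Instance noise is due to Sønderby et al. (2017) and Arjovsky & Bottou (2017), who perturb both real and generated samples. Testing stability with the Laplacian is Earnshaw's argument. Multiplying an equilibrium condition by a weight and symmetrizing is the Benguria–Lieb method for the ionization of atoms (Lieb, 1984), and Chen & Siedentop (2013) prove related positivity results for power weights. Theorem 3 rests on a dimension-free form of Ugaheri's weak maximum principle (see Landkof, 1972). Dividing a field by a density estimate also occurs in mean shift and in drifting models (Deng et al., 2026).

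## 2 Coulomb GANs with Plummer Noise

### 2.1 General Considerations on the Game

Let $m\ge3$. The model $p_x$ is the law of $G(z)$ and the target is $p_y$. Both are probability measures on $\mathbb R^m$, which we identify with their densities when these exist. Set

$$\rho=p_y-p_x,\qquad k(a)=c\,(\epsilon^2+|a|^2)^{-d/2},\qquad \Phi=k*\rho,\qquad F=\tfrac12\int\Phi\,d\rho .$$

The constant $c>0$ only rescales the discriminator and time. Averaged over mini-batches, the Coulomb GAN objectives are

$$\mathcal L_D=\tfrac12\int (D-\Phi)^2\,p_a\,da+\text{const},\qquad \mathcal L_G=-\tfrac12\,\mathrm E\,D(G(z)),$$

where the sampling density $p_a$ is everywhere positive.

As in the original analysis, we work in function space. Discriminators are bounded and continuous, and neighborhoods are taken in the supremum norm. Generators are measurable and $z$ has no atoms, so every distribution can be generated, as the original proof assumes. Our conclusions about all equilibria also hold if generators are required to be continuous. The example in Section A.1 uses a generator with finitely many values.

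**Lemma 1.** *At a local Nash equilibrium, $D=\Phi$, and $\Delta\Phi\le0$ on the support of $p_x$.*

*Proof.* If $D\ne\Phi$, moving $D$ toward $\Phi$ lowers $\mathcal L_D$. Now perturb $G$ to $G+t\varphi(G)e$, with $\varphi\in C_c$ and $e\in\mathbb R^m$. The second-order condition at $t=0$ is $\int\varphi^2\,e^\top\nabla^2\Phi\,e\,dp_x\le0$. Sum over an orthonormal basis and vary $\varphi$. ∎

### 2.2 From Potentials to a Weighted Inequality

In Sections 2.2–2.4 we take $d=m-2$. The **Plummer density** of scale $\sigma$ is

$$h_\sigma(a)=\frac{\Gamma(m/2+1)}{\pi^{m/2}}\,\frac{\sigma^2}{(\sigma^2+|a|^2)^{(m+2)/2}} .$$

Its Fourier transform is positive, so convolution with it is injective on finite signed measures. We choose $c$ so that $-\Delta k=h_\epsilon$.

A **noised target** is a distribution

$$p_y=h_\sigma*p_{\rm data},\qquad \sigma\ge5(m+5)\,\epsilon, \tag{1}$$

where $p_{\rm data}$ is any probability measure. To sample it, add $\sigma\zeta/\sqrt{2E}$ to a data point, where $\zeta$ is standard Gaussian and $E$ is an independent standard exponential variable. Thus $W_1(p_y,p_{\rm data})\le\sigma\sqrt{\pi m/2}$. Any prescribed accuracy is reached with a choice of $\sigma$ and $\epsilon$ that does not depend on the data.

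**Lemma 2 (Weighted inequality).** *Let $\sigma\ge5(m+5)\epsilon$ and $\lambda>0$, and let $q=h_\sigma*\eta$ for a probability measure $\eta$. For every finite signed measure $\rho$, the function $f=h_\epsilon*\rho$ satisfies*

$$\int\frac{f^2}{q+\lambda}\,da\ \le\ 3\int\frac{f}{q+\lambda}\,d\rho .$$

*Proof.* See Section A.2. ∎

It follows that the error of any generator is controlled by how much it violates the condition in Lemma 1.

**Lemma 3.** *Let $q$ be as above, let $p_y$ be a density, and put $\chi^2=\int(p_y-q)^2/q$. For every $p_x$,*

$$\|h_\epsilon*(p_y-p_x)\|_{L^1}\le3\chi+\Big(3\int\frac{(\Delta\Phi)_+}{q}\,dp_x\Big)^{1/2}. \tag{2}$$

*Proof.* Let $f=h_\epsilon*\rho=-\Delta\Phi$ and $X_\lambda^2=\int f^2/(q+\lambda)<\infty$. Denote the integral in (2) by $\delta$. Lemma 2 gives

$$X_\lambda^2\le3\int\frac{f\,(p_y-q)}{q+\lambda}+3\int\frac{f\,q}{q+\lambda}+3\delta . \tag{3}$$

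The first integral is at most $\chi X_\lambda$. As $\lambda\downarrow0$, the second tends to $\int f=0$ by dominated convergence. Hence $(\int f^2/q)^{1/2}\le3\chi+\sqrt{3\delta}$. The left side is at least $\|f\|_{L^1}$ because $\int q=1$. ∎

### 2.3 Learning Process

Gradient descent on $F$ moves a sample with velocity $\nabla\Phi$. Using the step size $1/p_y(a)$ at position $a$ leaves the stationary points unchanged and gives

$$\partial_tp_x+\nabla\cdot\Big(\frac{p_x}{p_y}\,\nabla\Phi\Big)=0 . \tag{4}$$

For a finite training set, $p_y$ is an explicit finite sum. A *solution* of (4) is a weakly continuous curve of probability densities that satisfies (4) in distributions and has $p_x/p_y$ bounded on bounded time intervals.

**Theorem 1 (Convergence with Plummer noise).** *Let $d=m-2$ and let $p_y$ be any noised target.*

*(a) If $p_x(0)/p_y$ is bounded, then (4) has a global solution. Every solution converges weakly to $p_y$, and for all $T$,*

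$$\mathrm{KL}(p_x(T)\,\|\,p_y)+\frac13\int_0^T\|h_\epsilon*\rho(t)\|_{L^1}^2\,dt\le\mathrm{KL}(p_x(0)\,\|\,p_y).$$

*(b) Start the unweighted descent $\dot a=\nabla\Phi(a)$ from any density. If almost every sample converges in $\mathbb R^m$, then the limiting distribution is $p_y$.*

*Proof.* See Section A.3. ∎

The initial density may vanish on almost all of the space and may lie far from the data.

### 2.4 Optimality of the Solution

**Theorem 2 (Optimal solution for arbitrary data).** *Let $d=m-2$.*

*(a) Let $p_{\rm data}$ be any probability measure on $\mathbb R^m$, and let $p_y$ be the noised target (1). Then $(D,G)$ is a local Nash equilibrium if and only if $D=0$ and $p_x=p_y$. Every such equilibrium is global.*

*(b) Let $p_y$ be any probability density, with no noise added. Then*

$$\lim_{\epsilon\to0}\ \sup\ \|h_\epsilon*p_x-p_y\|_{L^1}=0,$$

*where the supremum runs over all local Nash equilibria for the kernel of width $\epsilon$.*

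*Proof.* See Section A.4. ∎

Part (a) assumes no moments, regularity or support conditions for the data or the model. By Section A.1, it becomes false if $5(m+5)$ is replaced by a sufficiently small constant depending on $m$.

### 2.5 Low-Dimensional Kernels in Practice

For general $d$ and without noise, we bound how far an equilibrium can overweight a region.

**Theorem 3 (Bounded mode collapse).** *Let $0<d\le m-2$ and $\epsilon>0$, and let $p_y$ be arbitrary. Put*

$$Q=2^{(d+2)(1/2+1/m)}\le2^{d/2+2}.$$

*Let $E$ be a compact set of diameter $R$, and let $E^t$ be its $t$-neighborhood, with $t\ge R$. Every local Nash equilibrium satisfies*

$$p_x(E)\le Q\,p_y(E^t)+\Big(\frac{\epsilon^2+R^2}{\epsilon^2+t^2}\Big)^{d/2+1}.$$

*Proof.* See Section A.5. ∎

The image experiments of Unterthiner et al. use $d=3$ and $m\ge3072$, which gives $Q<5.7$. Up to the separation term, no isolated mode receives more than $5.7$ times its share of the generated mass.

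## 3 Conclusion

With Plummer noise proportional to the kernel width, the original Plummer kernel has no spurious local Nash equilibria, whatever the data. Some noise of this order is necessary. The same inequality gives global convergence of a weighted gradient descent.

The results concern function space and do not cover networks of limited capacity. The distribution learned exactly is the noised one. We have not proved unconditional convergence of the unweighted descent, or exact optimality for $d<m-2$, and we do not know the best constant in Theorem 3.

## References

- M. Arbel, A. Korba, A. Salim, A. Gretton. Maximum mean discrepancy gradient flow. NeurIPS, 2019.
- M. Arjovsky, L. Bottou. Towards principled methods for training generative adversarial networks. ICLR, 2017.
- E. Becker, P. Pandit, S. Rangan, A. K. Fletcher. Instability and local minima in GAN training with kernel discriminators. arXiv:2208.09938, 2022.
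- S. Boufadène, F.-X. Vialard. On the global convergence of Wasserstein gradient flow of the Coulomb discrepancy. arXiv:2312.00800, 2023.
- L. Chen, H. Siedentop. Positivity of $|p|^a|q|^b+|q|^b|p|^a$. arXiv:1301.1524, 2013.
- L. Chizat, M. Colombo, R. Colombo, X. Fernández-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.
- A. Chodron de Courcel, M. Rosenzweig. Preprint on gradient flows of Coulomb discrepancies, 2026, as summarized by Lin & Rigollet.
- M. Deng, H. Li, T. Li, Y. Du, K. He. Generative modeling via drifting. arXiv:2602.04770, 2026.
- R. J. DiPerna, P.-L. Lions. Ordinary differential equations, transport theory and Sobolev spaces. Invent. Math. 98, 1989.
- S. Hochreiter, K. Obermayer. Optimal kernels for unsupervised learning. IJCNN, 2005.
- N. S. Landkof. *Foundations of Modern Potential Theory.* Springer, 1972.
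- E. H. Lieb. Bound on the maximum negative ionization of atoms and molecules. Phys. Rev. A 29, 1984.
- Z. Lin, P. Rigollet. Sharp convergence of Wasserstein gradient flows for spectrally nonnegative interaction energies. arXiv:2609.27008, 2026.
- C. K. Sønderby, J. Caballero, L. Theis, W. Shi, F. Huszár. Amortised MAP inference for image super-resolution. ICLR, 2017.
- T. Unterthiner, B. Nessler, C. Seward, G. Klambauer, M. Heusel, H. Ramsauer, S. Hochreiter. Coulomb GANs: Provably optimal Nash equilibria via potential fields. ICLR, 2018. arXiv:1708.08819.

## A Appendix

From here on, $\mu=p_x$ and $\nu=p_y$, and $x,y$ denote points.

### A.1 Example of Mode Dropping without Sufficient Noise

**Proposition.** *Let $m\ge3$ and $d>0$. There is $\delta=\delta(m,d)>0$ such that for every $\epsilon>0$ there is a finitely supported probability measure $\nu$ with the following property. Each of the targets*

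$$\nu,\qquad h_\sigma*\nu\quad(0<\sigma\le\delta\epsilon),\qquad(1-\delta)\nu+\delta\eta\quad(\eta\text{ any probability measure})$$

*has a local Nash equilibrium whose model differs from the target and is supported in the ball $|x|\le\epsilon$.*

In particular, a distant mode $\eta$ of mass $\delta$ can be ignored completely, however small $\epsilon$ is.

*Proof.* By scaling, take $\epsilon=1$. It suffices to find a finitely supported $\mu$ whose atoms are nondegenerate local maxima of $\Phi$. Then $D=\Phi\ne0$, and no small change of $G$ improves $\mathcal L_G$. We first construct a polynomial with suitable maxima, then realize it approximately as a potential, and finally perturb the target.

**Step 1: a polynomial.** Let $u_i=x_i^3-x_i$, let $e_3=\sum_{i<j<l}x_ix_jx_l$, and set $P_\tau=-\frac12\sum_iu_i^2+\tau e_3$. For small $\tau$, this polynomial has a nondegenerate local maximum $z(\tau)$ near each $z\in Z=\{-1,0,1\}^m$, with $\dot z_j(0)=\partial_je_3/(u_j')^2$. Let $\mathcal P$ be the space of polynomials of degree at most $6$. For $R\in\mathcal P$, let $E_\tau R$ list the values and gradients of $R$ at the points $z(\tau)$.

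We claim that $E_\tau$ is injective for small $\tau\neq0$. Otherwise, unit vectors $R_\tau\in\ker E_\tau$ converge along a sequence $\tau\to0$ to some $R_0\ne0$ with $E_0R_0=0$. Moreover, $E_0(R_\tau/\tau)\to-\dot E_0R_0$. Hence $E_0R_1=-\dot E_0R_0$ for some $R_1\in\mathcal P$.

Call a polynomial *reduced* if it has degree at most $2$ in each variable. Reduced polynomials are determined by their values on $Z$. Each element of $\mathcal P$ has a unique expansion $\sum_\beta u^\beta r_\beta$ with $r_\beta$ reduced and of degree at most $6-3|\beta|$. Thus $E_0R_0=0$ forces $R_0=\frac12u^\top Mu$ for a constant symmetric matrix $M$.

On $Z$ we have $1/u_j'=(3x_j^2-2)/2$. The equation for $R_1$ therefore says that its coefficient $r_0$ vanishes and that its coefficient of $u_i$ is

$$-\tfrac12\sum_jM_{ij}(3x_j^2-2)\,\partial_je_3 .$$

This coefficient has degree at most $3$, while the quartics $x_j^2\partial_je_3$ are linearly independent. So $M=0$, a contradiction.

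Fix such a $\tau$, and put $P=P_\tau$ and $S=\{z(\tau):z\in Z\}$. A nonnegative $R\in\mathcal P$ that vanishes on $S$ lies in $\ker E_\tau$, so it is zero. Consider the finitely supported signed measures that are nonnegative outside $S$. Their image in $\mathcal P^*$ is a convex cone with trivial dual cone, hence is all of $\mathcal P^*$. Let $I=\{\beta:1\le|\beta|\le6\}$ and $\mathfrak m(\rho)=(\int y^\beta d\rho)_{\beta\in I}$. We can then choose such measures $\rho_\beta^\pm$, of total mass zero, with $\mathfrak m(\rho_\beta^\pm)$ equal to $\pm$ the $\beta$-th unit vector.

**Step 2: a potential.** Let $\rho$ have mass zero, with support and total variation bounded independently of a small $a>0$. Put $\Psi(x)=\int k(a(x-y))\,d\rho(y)$. Write the Taylor coefficient of $x^\alpha$ in $\Psi$ as $a^{|\alpha|}J_\alpha(\rho)$. With $D_a=\mathrm{diag}(a^{|\beta|})_{\beta\in I}$, Taylor expansion in $y$ gives

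$$J(\rho)=\Gamma D_a\mathfrak m(\rho)+O(a^7),\qquad\Gamma_{\alpha\beta}=\frac{\partial_x^\alpha\partial_y^\beta k(x-y)|_{x=y=0}}{\alpha!\,\beta!}.$$

The matrix $\Gamma$ is positive definite, since $k$ is a mixture of Gaussians. So the linear map $L=D_a^{-1}\Gamma^{-1}J$ satisfies $L(\rho)=\mathfrak m(\rho)+O(a)$. We want $J_\alpha(\rho)=a^{12-|\alpha|}P_\alpha$ for $\alpha\in I$, where $P_\alpha$ are the coefficients of $P$. This reads $L(\rho)=t_a$, with $t_a$ bounded as $a\to0$.

Move each point of $S$ by at most $r$ to obtain a configuration $S'$, and move the corresponding atoms of $\rho_\beta^\pm$ along. The matrices $L^\pm$ with columns $L(\rho_\beta^\pm)$ equal $\pm\mathrm{Id}+O(r+a)$. Fix $C>1+\sup_{a\le1}\|t_a\|_\infty$, and set

$$c^-=C\mathbf 1,\qquad c^+=(L^+)^{-1}(t_a-L^-c^-).$$

For small $r$ and $a$, both vectors are positive, bounded and continuous in $S'$. The measure $\rho=\sum_{\beta,\pm}c_\beta^\pm\rho_\beta^\pm$ solves $L(\rho)=t_a$ and is nonnegative outside $S'$.

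For this measure $D_a\mathfrak m(\rho)=O(a^6)$. Expanding in $y$ again, the seventh derivatives of $\Psi$ are $O(a^{13})$ on bounded sets. Therefore

$$a^{-12}(\Psi-\Psi(0))=P-P(0)+O(a)$$

in $C^2$ on bounded sets, uniformly in $S'$.

Take $r$ so small that the closed $r$-balls around $S$ are disjoint and $\nabla^2P\prec0$ on them. For small $a$, the function $\Psi$ has a unique maximum in each ball. It is interior, nondegenerate and continuous in $S'$. By Brouwer's theorem, some $S'$ coincides with its own configuration of maxima. Normalize the negative and positive parts of the corresponding $\rho\neq0$, and dilate them by $a$. This gives $\mu$ and $\nu$, supported in $|x|<1$ for small $a$.

**Step 3: perturbation.** Write $\mu=\sum_i\mu_i\delta_{x_i}$ and regard $F$ as a function of the positions. Its gradient vanishes, and its Hessian form is

$$-\sum_i\mu_i\,v_i^\top\nabla^2\Phi(x_i)v_i-\sum_{i,j}\mu_i\mu_j\,v_i^\top\nabla^2k(x_i-x_j)v_j .$$

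The first term is positive definite. The second is nonnegative because $k$ is a positive definite kernel. This strict local minimum persists under $C^2$-small changes of $k*\nu$, and so does the condition $\nabla^2\Phi(x_i)\prec0$. Both perturbations in the statement are uniformly $C^2$-small when $\delta$ is small. ∎

### A.2 Proof of Lemma 2

We first treat a single data point in even dimension. There the weight $1/h_\sigma$ is a polynomial, and weighted convolution becomes a matrix-valued Fourier multiplier. We then pass to mixtures and to odd dimensions.

By scaling, take $\epsilon=1$. Let $n\in\{m,m+1\}$ be even, so that $\sigma\ge5(n+4)\ge40$. Let $g_b$ be the centered Gaussian density with covariance $b\,\mathrm{Id}$. In every dimension,

$$h_\sigma=\int_0^\infty g_b\,\theta_\sigma(b)\,db,\qquad\theta_\sigma(b)=\frac{\sigma^2}{2b^2}e^{-\sigma^2/(2b)},\qquad\int_0^b\theta_\sigma=e^{-\sigma^2/(2b)}. \tag{5}$$

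The Fourier transform of $h_1$ is $\omega(|\xi|)$, where

$$\omega(r)=\int_0^\infty e^{-br^2/2}\theta_1(b)\,db=|r|K_1(|r|).$$

The Bessel function relations $(rK_1)'=-rK_0$ and $K_0\le K_1$ give $|\omega'|\le\omega\le1$.

**Step 1: the weight as a sum of squares.** Work in $\mathbb R^n$. Put $s=n/2+1$ and $w(x)=(\sigma^2+|x|^2)^s$, which is a constant multiple of $1/h_\sigma$. Write $\|\varphi\|_w^2=\int w\varphi^2$. For multi-indices $\alpha=(\alpha_0,\dots,\alpha_n)$ with $|\alpha|=s$, define

$$v_\alpha(x)=\sqrt{s!/\alpha!}\;\sigma^{\alpha_0}x_1^{\alpha_1}\cdots x_n^{\alpha_n}.$$

Then $|v|^2=w$ and $\partial_jv=N_jv$, where the only nonzero entries of $N_j$ are

$$(N_j)_{\alpha,\,\alpha-e_j+e_0}=\sqrt{\alpha_j(\alpha_0+1)}\,/\sigma .$$

The $N_j$ commute because the $v_\alpha$ are linearly independent. Also $v(x+y)=e^{y\cdot N}v(x)$.

Put $\kappa=(s+1)/(2\sigma)\le1/20$. The matrices $\sum_jN_jN_j^\top$ and $\sum_jN_j^\top N_j$ are diagonal, with respective entries

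$$\frac{(s-\alpha_0)(\alpha_0+1)}{\sigma^2}\le\kappa^2,\qquad\frac{(s+n-\alpha_0)\,\alpha_0}{\sigma^2}\le9\kappa^2 .$$

By Cauchy–Schwarz, $\|\xi\cdot N\|\le\kappa|\xi|$ and $\|\sum_jN_j^2\|\le3\kappa^2$.

Let $\varphi$ be a compactly supported signed measure, or a function with $\|\varphi\|_w<\infty$. The translation formula for $v$ gives

$$\widehat{v\,(g_b*\varphi)}=T_b\,\widehat{v\varphi},\qquad T_b(\xi)=\int g_b(y)e^{y\cdot(N-i\xi)}dy=\exp\Big(\frac b2\sum_j(N_j-i\xi_j)^2\Big).$$

With $r=|\xi|$, the inequality $\|e^A-\mathrm{Id}\|\le e^{\|A\|}-1$ yields

$$\|T_b(\xi)-e^{-br^2/2}\,\mathrm{Id}\|\le e^{2b\kappa^2}e^{-b(r-\kappa)^2/2}-e^{-br^2/2}. \tag{6}$$

Now let $\rho$ have compact support, and define

$$B=(2\pi)^{-n}\int\omega(|\xi|)\,|\widehat{v\rho}(\xi)|^2\,d\xi<\infty .$$

Split $f=h_1*\rho=f_0+f_1$ according to $b\le10$ and $b>10$ in (5).

**Step 2: the narrow Gaussians.** Let $\omega_0(r)=\int_0^{10}e^{-br^2/2}\theta_1(b)\,db$. Since $e^{-br^2/2}$ decreases in $b$, we have $e^{-1/20}\omega\le\omega_0\le\omega$. The sign of $e^{-b(r-\kappa)^2/2}-e^{-br^2/2}$ does not depend on $b$, so

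$$|\omega_0(r-\kappa)-\omega_0(r)|\le|\omega(r-\kappa)-\omega(r)|\le(e^\kappa-1)\,\omega(r).$$

Integrating (6), and using $2b\kappa^2\le1/20$, we obtain

$$\Big\|\int_0^{10}T_b\,\theta_1\,db-\omega\,\mathrm{Id}\Big\|\le\Big[(e^{1/20}-1)e^\kappa+(e^\kappa-1)+(1-e^{-1/20})\Big]\omega\le0.16\,\omega .$$

Since $\int wf_0\,d\rho=\int(vf_0)\cdot d(v\rho)$, Plancherel's theorem gives

$$\int wf_0\,d\rho\ge0.84\,B,\qquad\|f_0\|_w\le1.16\sqrt B. \tag{7}$$

**Step 3: the wide Gaussians.** We have $f_1=g_5*\ell*g_5*\rho$, where $\ell=\int_0^\infty g_t\,\theta_1(t+10)\,dt$ has mass at most $1/20$. By (6) and the bound $e^{-5u^2}\le e^{1/20}\omega_0(u)$,

$$\|T_5(\xi)\|^2\le e^{1/20}e^{-5(r-\kappa)^2}\le e^{3/20}\omega(r)\le1.17\,\omega(r). \tag{8}$$

The function $\ell*h_\sigma$ is a mixture of the $g_b$, with mixing density $\int_0^b\theta_1(t+10)\theta_\sigma(b-t)\,dt$. For $t\le b/2$ we use $\theta_\sigma(b-t)\le4\theta_\sigma(b)$. For $t>b/2$ we use $\theta_1(t+10)\le2/b^2$. The mixing density is therefore at most

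$$\tfrac15\,\theta_\sigma(b)+2b^{-2}e^{-\sigma^2/b}\le\big(\tfrac15+4\sigma^{-2}\big)\theta_\sigma(b),$$

so $\ell*h_\sigma\le0.21\,h_\sigma$.

By Cauchy–Schwarz, $(\ell*\varphi)^2\le(\ell*h_\sigma)\cdot\big(\ell*(\varphi^2/h_\sigma)\big)$. Dividing by $h_\sigma$ and integrating gives $\|\ell*\varphi\|_w\le0.11\|\varphi\|_w$. Together with (8), this shows that $\psi=\ell*g_5*\rho$ satisfies $\|\psi\|_w\le0.11\sqrt{1.17B}$. Since $\widehat{vf_1}=T_5\widehat{v\psi}$, a second use of (8) yields

$$\Big|\int wf_1\,d\rho\Big|\le\sqrt{1.17B}\,\|\psi\|_w\le0.13\,B,\qquad\|f_1\|_w\le0.13\sqrt B. \tag{9}$$

By (7) and (9), $\|f\|_w^2\le1.29^2B$ and $\int wf\,d\rho\ge0.71B$. Hence

$$\int\frac{f^2}{h_\sigma}\,dx\le3\int\frac f{h_\sigma}\,d\rho . \tag{10}$$

**Step 4: mixtures.** Let $\bar q=h_\sigma*\bar\eta$, where $\bar\eta$ is a positive $\sigma$-finite measure and $0<\inf\bar q\le\sup\bar q<\infty$. For compactly supported $\rho$, set

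$$q_y=h_\sigma(\cdot-y),\qquad\rho_y=\frac{q_y}{\bar q}\,\rho,\qquad f_y=h_1*\rho_y .$$

Then $f=\int f_y\,d\bar\eta(y)$. Cauchy–Schwarz and the translates of (10) give

$$\int\frac{f^2}{\bar q}\,dx\le\iint\frac{f_y^2}{q_y}\,dx\,d\bar\eta(y)\le3\iint\frac{f_y}{\bar q}\,d\rho\,d\bar\eta(y)=3\int\frac f{\bar q}\,d\rho .$$

For a general finite $\rho$, restrict it to growing balls. The right side converges, and Fatou's lemma applies on the left. The choice $\bar\eta=\eta+\lambda\,dy$ proves the lemma for even $m$.

**Step 5: odd dimensions.** Let $n=m+1$. By (5), the Plummer density on $\mathbb R^m$ is a marginal of the one on $\mathbb R^n$. Apply Step 4 with $\bar\eta=(\eta+\lambda\,dy)\otimes dt$, so that $\bar q(x,t)=q(x)+\lambda$, and with the measure $\rho\otimes\mathbf 1_{[-L,L]}\,dt$.

The resulting convolutions $f_L$ are uniformly bounded, and $f_L(x,L\tau)\to f(x)$ for $|\tau|<1$. Divide the inequality by $2L$ and let $L\to\infty$. Fatou's lemma on the left and dominated convergence on the right finish the proof. ∎

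### A.3 Proof of Theorem 1

We construct a solution and check that it loses no mass at infinity. We then compute the decay of its relative entropy. Write $f=h_\epsilon*(\nu-\mu)=-\Delta\Phi$ and $\Lambda=(\sigma/\epsilon)^m$. Since $h_\epsilon\le\Lambda h_\sigma$ and $h_\sigma*h_\sigma\le2^{m+3}h_\sigma$, we have

$$f\le h_\epsilon*\nu\le C_0\,\nu,\qquad C_0=2^{m+3}\Lambda .$$

The bound on $h_\sigma*h_\sigma$ holds because one of $|y|$ and $|x-y|$ is at least $|x|/2$.

**Flux at infinity.** For every finite signed measure $\rho$,

$$\frac1R\int_{|x|<2R}|\nabla k*\rho|\le C\,|\rho|(\mathbb R^m),\qquad\limsup_{R\to\infty}\frac1R\int_{|x|<2R}|\nabla k*\rho|\le C\,|\rho(\mathbb R^m)| . \tag{11}$$

The first bound follows from $|\nabla k(x)|\le C|x|^{1-m}$. For the second, write

$$\nabla k*\rho=\rho(\mathbb R^m)\nabla k+\int\big(\nabla k(\cdot-y)-\nabla k\big)\,d\rho(y).$$

For fixed $y$ the integrand is $O((1+|x|)^{-m})$, so its contribution tends to zero. Dominated convergence in $y$ proves the claim. Below, $\varphi_R=\varphi(\cdot/R)$ is a smooth cutoff that equals $1$ on $|x|\le R$ and vanishes for $|x|\ge2R$.

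**Existence.** For $\lambda>0$, use the velocity $\nabla\Phi/(\nu+\lambda)$. The functions $\nabla k$ and $1/(\nu+\lambda)$ are bounded together with all their derivatives. Picard iteration on the flow map therefore gives a global solution $\mu^\lambda$.

Along its trajectories, $g=\mu^\lambda/(\nu+\lambda)$ satisfies $\dot g=gf/(\nu+\lambda)\le C_0g$. If $\mu_0\le M\nu$, it follows that $\mu_t^\lambda\le Me^{C_0t}(\nu+\lambda)$. The fluxes are thus bounded on bounded time intervals, uniformly in $\lambda$. By Arzelà–Ascoli, along a sequence $\lambda\to0$ the measures $\mu_t^\lambda$ converge vaguely for every $t$ to some $\mu_t\le Me^{C_0t}\nu$. The fields converge locally uniformly, because $\nabla k$ is Lipschitz and vanishes at infinity. Hence $\mu_t$ satisfies (4).

Let $\delta(t)=1-\mu_t(\mathbb R^m)\ge0$. Testing (4) with $\varphi_R$ and using (11) gives $\delta(t)\le C_T\int_0^t\delta$ for $t\le T$. By Grönwall's lemma, $\delta=0$. So $\mu_t$ is a solution.

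**Entropy.** For any solution, $g=\mu/\nu$ solves

$$\partial_tg+\frac{\nabla\Phi}{\nu}\cdot\nabla g=\frac{gf}{\nu}.$$

Bounded weak solutions of a linear transport equation with locally Lipschitz velocity and locally bounded zeroth-order coefficient are continuous in time in $L^1_{\rm loc}$ and obey the chain rule (DiPerna & Lions, 1989). For $\beta\in C^1$, this gives

$$\nu\,\partial_t\beta(g)+\nabla\cdot(\beta(g)\nabla\Phi)=(g\beta'(g)-\beta(g))\,f .$$

Take $\beta(g)=g\log(g+\tau)$, let $\tau\downarrow0$, and test with $\varphi_R$. The flux term vanishes as $R\to\infty$ by (11), since $\rho$ has mass zero. We obtain

$$\mathrm{KL}(\mu_T\|\nu)-\mathrm{KL}(\mu_0\|\nu)=\int_0^T\!\!\int gf\,dx\,dt .$$

Apply Lemma 2 with $q=\nu$ and let $\lambda\downarrow0$. Because $g$ is bounded, $f\in L^1$ and $\int f=0$, this yields

$$\|f\|_{L^1}^2\le\int\frac{f^2}{\nu}\le-3\int gf .$$

The inequality in (a) follows.

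**Convergence.** For $\psi\in C_c^\infty$, the function $t\mapsto\int\psi\,d\mu_t$ is Lipschitz on $[0,\infty)$, because $\nabla\Phi/\nu$ is bounded on the support of $\psi$ uniformly in time. By approximation, it is uniformly continuous for every continuous $\psi$ vanishing at infinity.

Consequently, for $\psi\in C_c$, the function $t\mapsto\int\psi f_t=\int(h_\epsilon*\psi)\,d\rho_t$ is uniformly continuous. It is also square integrable, so it tends to zero. Every vague limit point $\mu_*$ thus satisfies $h_\epsilon*(\nu-\mu_*)=0$, which forces $\mu_*=\nu$. Vague convergence of probability measures to a probability measure is weak convergence. This proves (a).

**The unweighted descent.** Let $X_t$ be its flow, and suppose that $X_t\to X_\infty$ $\mu_0$-almost everywhere. Then $\mu_t$ converges weakly to a probability measure $\mu_\infty$, and $\Delta\Phi_t\to\Delta\Phi_\infty$ locally uniformly.

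Let $A_R$ be the set of initial points whose trajectories stay in $|x|\le R$ and converge to a point where $\Delta\Phi_\infty>0$. On $A_R$,

$$\det\nabla X_t=\exp\int_0^t\Delta\Phi_s(X_s)\,ds\longrightarrow\infty .$$

But the volume of $X_t(A_R)$ stays bounded, so $A_R$ is Lebesgue-null by Fatou's lemma. Since $\mu_0$ has a density, $\Delta\Phi_\infty\le0$ holds $\mu_\infty$-almost everywhere. Lemma 3 with $q=\nu$ gives $\mu_\infty=\nu$. ∎

### A.4 Proof of Theorem 2

**(a)** At a local Nash equilibrium, the last term of (2) vanishes by Lemma 1. For a noised target we may take $q=\nu$, so that $\chi=0$. Hence $h_\epsilon*(\nu-\mu)=0$, and therefore $\mu=\nu$ and $D=\Phi=0$. Conversely, if $\mu=\nu$ and $D=0$, then $D$ minimizes $\mathcal L_D$ and $\mathcal L_G$ is constant in $G$. The pair is a global Nash equilibrium.

**(b)** Take $\sigma=5(m+5)\epsilon$ and $q=h_\sigma*\nu$. Put $\tau=\|\nu-q\|_{L^1}$ and $\Lambda=(5(m+5))^m$. Then $f=h_\epsilon*(\nu-\mu)\le\Lambda q$, so

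$$f\,(\nu-q)\le\Lambda q\,(\nu-q)_++|f|\,(q-\nu)_+ .$$

Since $(q-\nu)_+^2/q\le(q-\nu)_+$, the first integral in (3) is at most $\Lambda\tau+X_\lambda\sqrt\tau$. At an equilibrium the last term of (3) vanishes. Letting $\lambda\downarrow0$ as in Lemma 3, we find

$$\|h_\epsilon*\mu-\nu\|_{L^1}\le(3+\sqrt{3\Lambda})\sqrt\tau+\|h_\epsilon*\nu-\nu\|_{L^1}.$$

The right side does not depend on the equilibrium. It tends to zero with $\epsilon$, because the Plummer densities form an approximate identity. ∎

### A.5 Proof of Theorem 3

We test the equilibrium condition against an auxiliary charge on $E$, and then bound the potential of that charge by $Q$.

Put $p=d/2+1$, $a=m-d-2\ge0$ and $b=(d+2)\epsilon^2$. Up to a positive factor,

$$h(x):=-\Delta k(x)=H(\epsilon^2+|x|^2),\qquad H(r)=a\,r^{-p}+b\,r^{-p-1}.$$

Define $e(r)=-rH'(r)/H(r)=p+\vartheta(r)$, where $\vartheta(r)=b/(ar+b)$. We need three properties.

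1. For $r\ge\epsilon^2$ we have $p\le e(r)\le p+(d+2)/m$. In particular, $H(r)\le Q\,H(2r)$.
2. Both $H$ and $1/H$ are convex. For the latter, $r^2H\cdot(1/H)''=e(e-1)-\vartheta(1-\vartheta)\ge0$.
3. The function $e(r)/r=p/r+b/(r(ar+b))$ is the Laplace transform of a positive measure.

Let $S=E\cap\operatorname{supp}\mu$, which we may assume is nonempty. Let $\gamma$ minimize $\frac12\iint h(x-y)\,d\gamma\,d\gamma-\gamma(S)$ over positive measures on $S$. A minimizer exists because $h$ is continuous and positive and $S$ is compact. The first-order conditions say that $u=h*\gamma$ satisfies $u\ge1$ on $S$ and $u=1$ $\gamma$-almost everywhere.

We claim that $u\le Q$ everywhere. After a translation it suffices to bound $U=u(0)$. Write $A=\epsilon^2+|x|^2$ and $B=\epsilon^2+|y|^2$. The measure $d\gamma'(x)=H(A)\,d\gamma(x)$ has mass $U$. Using $u=1$ and symmetrizing,

$$U=\int u\,d\gamma'=\iint\frac12\Big(\frac1{H(A)}+\frac1{H(B)}\Big)\,h(x-y)\,d\gamma'(x)\,d\gamma'(y).$$

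By properties 1 and 2, the factor in front of $h$ is at least $1/(Q\,H(A+B))$. Since $\epsilon^2+|x-y|^2=A+B-(\epsilon^2+2x\cdot y)$, convexity of $H$ gives

$$\frac{h(x-y)}{H(A+B)}\ge1+(\epsilon^2+2x\cdot y)\,\frac{e(A+B)}{A+B}.$$

By property 3, the last term is a product of positive semidefinite kernels, so its double integral is nonnegative. Thus $U\ge U^2/Q$, which proves the claim.

By Lemma 1, $h*\mu\le h*\nu$ on $S$. Therefore

$$\mu(E)\le\int u\,d\mu=\int h*\mu\,d\gamma\le\int h*\nu\,d\gamma=\int u\,d\nu\le Q\,\nu(E^t)+\gamma(S)\,H(\epsilon^2+t^2).$$

Finally, $u=1$ at some point of $S$, so $\gamma(S)\le1/H(\epsilon^2+R^2)$. Since $e\ge p$ and $t\ge R$,

$$\frac{H(\epsilon^2+t^2)}{H(\epsilon^2+R^2)}\le\Big(\frac{\epsilon^2+R^2}{\epsilon^2+t^2}\Big)^{p}.$$

This completes the proof. ∎
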